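\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\setlist[itemize]{leftmargin=*,itemsep=2pt,topsep=2pt}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\wh}{\widehat}
\newcommand{\md}{{\rm mod}}
\newcommand{\cp}{{\rm coup}}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cL}{\mathcal L}

\title{Error Bounds for Minimax Reward Transfer:\\ An Exact Elimination Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hao, van der Laan, Bibaut and Kallus (2026) compare a modular and a coupled
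minimax estimator for transferring a reward from expert demonstrations to a new
environment. We give a short, self-contained proof of their comparison. The
source equation is affine and can be eliminated exactly. The target residual is
convex and lies above its tangent. These two facts, with Hoeffding's inequality,
yield their orthogonality theorem, their first-order error propagation theorem
and their coupled finite-sample bound at full strength. They also yield the
modular finite-sample bound, with weaker coverage, under a realizability
condition that the original proof uses but the original statement omits. A
two-state example shows that the modular bound is false without that condition.
The correct worst-case order of the modular squared error is then $n^{-1/4}$,
while the coupled squared error remains $O(n^{-1/2})$.
\end{abstract}

\section{Introduction}

Suppose that clinicians are observed in one hospital and a treatment policy is
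needed in another, where patients respond differently. Inverse reinforcement
learning (IRL) recovers a reward from the first set of records
\citep{ziebart}, and offline control optimizes that reward on the second. Each
step estimates the solution of a Bellman equation, so errors in the first step
become errors in the reward used by the second.

\citet{hao}, henceforth HLBK, study two ways of organizing this computation. The
modular estimator solves the equations in turn, and the coupled estimator solves
one joint minimax problem. Their main theorem (Theorem~5.2, built on the
orthogonality in Theorem~4.1) says that the source Bellman residual appears in
the first-order error of the modular estimator only. Their Theorem~6.2 gives the
finite-sample side of the comparison. The local results are derived by
linearizing a system of optimality conditions and expanding each estimator
separately. The global result is derived from a population saddle-point theorem
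and nine further lemmas.

We obtain all three theorems from the two identities in Lemma~\ref{lem:two}. The
first says that a fixed linear image of the source residual corrects the error in
the transferred reward exactly. The second writes the target residual as its
tangent plus a nonnegative term. Their empirical versions give the local
theorem. Their inner products with the target multiplier give the global one.

\textbf{Contributions.}
\begin{itemize}
\item We derive both first-order expansions from one identity that holds for
every pair of functions. The remainders are explicit, and no assumption on
higher-order profiling terms is needed (Theorem~\ref{thm:local}).
\item We prove the coupled bound with the original constants by observing that,
at the true multipliers, the coupled objective equals the objective of a control
problem with known reward (Theorem~\ref{thm:global}(i)).
\item We replace the path integral in the modular analysis by the tangent
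inequality. Coverage is then needed at the two ends of the path only
(Theorem~\ref{thm:global}(ii)).
\item We show that the modular half of HLBK's Theorem~6.2 is false as printed
(Proposition~\ref{prop:example}). It is the one part of the three theorems that
we do not recover as stated. We prove it with the missing hypothesis, and prove a
bound of sharp order without it (Theorem~\ref{thm:global}(ii) and (iii)).
\end{itemize}

\section{Problem Setup: An Affine Source and a Convex Target}
\label{sec:setup}

\paragraph{Environments.}
The source ($k=1$) and the target ($k=2$) have a common state space $\mathcal S$
and finite action set $\mathcal A$, kernels $P_k$, and discounts
$\gamma_k\in(0,1)$. All functions are bounded and measurable, and a function of
$s$ is also viewed as a function of $(s,a)$. For a policy $\pi$, write
$(\pi q)(s)=\sum_a\pi(a\mid s)q(s,a)$ and $P_k^\pi q=P_k(\pi q)$. The operator
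$I-\gamma_kP_k^\pi$ has the order-preserving inverse
$\sum_{j\ge0}(\gamma_kP_k^\pi)^j$.

\paragraph{Data.}
The datasets $\mathcal D_1$ and $\mathcal D_2$ are independent. Dataset
$\mathcal D_k$ consists of $n_k$ i.i.d.\ triples $(s,a,s')$ with
$(s,a)\sim\rho_k$ and $s'\sim P_k(\cdot\mid s,a)$. Its sample average is
$\wh\E_k$. Under $\rho_1$, actions follow the known soft-optimal expert policy
$\pi_{b1}$.

\subsection{Source equation and transferred reward}

Fix reference policies $\pi_{k,\rm ref}$ with full support, an anchor policy
$\mu$, an anchor function $g(s)$ and a constant shift $C$. Put
$u_b^\star=\log(\pi_{b1}/\pi_{1,\rm ref})$, $u_g^\star=u_b^\star-g$,
$\Pi_\mu q=\mu q$, and
\[
T_1=I-\gamma_1P_1^\mu,\qquad G=(I-\Pi_\mu)T_1^{-1},\qquad
r[q_1]=(I-\Pi_\mu)q_1+g+C .
\]
The source value is $q_1^\star=T_1^{-1}u_g^\star$, and the reward to be
transferred is $r_C^\star=r[q_1^\star]$. This representation is due to
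\citet{vdl}.

\subsection{Target equation}

For a temperature $\tau_2>0$, let
\[
\Omega(q)(s)=\tau_2\log\sum_a\pi_{2,\rm ref}(a\mid s)e^{q(s,a)/\tau_2},
\qquad
\pi_q(a\mid s)\propto\pi_{2,\rm ref}(a\mid s)e^{q(s,a)/\tau_2}.
\]
Since $\Omega$ is nonexpansive in the sup norm, each reward $r$ has a unique soft
value $q_r=r+\gamma_2P_2\Omega(q_r)$. Let $T_r=I-\gamma_2P_2^{\pi_{q_r}}$. The
discounted occupancy $d_r$ of $\pi_{q_r}$ started from $\rho_2$ is defined by
$\E_{d_r}f=(1-\gamma_2)\E_{\rho_2}T_r^{-1}f$. For $r=r_C^\star$ we write
$q_2^\star$ and $T_2$ in place of $q_r$ and $T_r$. The goal is to estimate
$q_2^\star$.

\subsection{Two residual identities}

The Bellman residuals are
\[
b_1(q_1)=u_g^\star-T_1q_1=-T_1(q_1-q_1^\star),\qquad
b_2(q_1,q_2)=r[q_1]+\gamma_2P_2\Omega(q_2)-q_2 .
\]
Let $R_r(q)=\Omega(q)-\Omega(q_r)-\pi_{q_r}(q-q_r)$, and write $R$ for
$R_{r_C^\star}$.

\begin{lemma}[Exact elimination and tangent identity]
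\label{lem:two}
For all $q_1$, $q$ and $r$,
\begin{align}
r[q_1]+Gb_1(q_1)&=r_C^\star, \label{eq:elim}\\
r+\gamma_2P_2\Omega(q)-q&=-T_r(q-q_r)+\gamma_2P_2R_r(q), \label{eq:tangent}
\end{align}
and $0\le R_r(q)\le\|q-q_r\|_\infty^2/(2\tau_2)$.
\end{lemma}

The local analysis uses the upper bound on $R_r$. The global analysis uses only
its sign.

\section{Minimax Estimators and Their Multipliers}
\label{sec:estimators}

\subsection{The two estimators}

Let $\cQ_1,\cQ_2$ be primal classes and $\cL_1,\cL_2$ dual classes. As in HLBK's
Appendix~H, the empirical Lagrangians are
\begin{align*}
\wh F_1^\beta(q,l)&=\wh\E_1\bigl[\tfrac\beta2q^2
   +l\{u_g^\star+\gamma_1(\mu q)(s')-q\}\bigr],\qquad \beta\ge0,\\
\wh F_2(r;q,l)&=\wh\E_2\bigl[\tfrac12q^2+l\{r+\gamma_2\Omega(q)(s')-q\}\bigr],
\end{align*}
where functions without an argument are evaluated at $(s,a)$. Removing the hat
replaces the sample average by its expectation.

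\paragraph{Modular estimator.}
Choose $\wh q_1^\md\in\cQ_1$ to minimize $\max_{l\in\cL_1}\wh F_1^1(q,l)$, and set
$\wh r=r[\wh q_1^\md]$. Then choose $\wh q_2^\md\in\cQ_2$ to minimize
$\max_{l\in\cL_2}\wh F_2(\wh r;q,l)$.

\paragraph{Coupled estimator.}
Choose $(\wh q_1^\cp,\wh q_2^\cp)\in\cQ_1\times\cQ_2$ to minimize
\[
\max_{l_1\in\cL_1,\,l_2\in\cL_2}
\bigl\{\wh F_1^\beta(q_1,l_1)+\wh F_2(r[q_1];q_2,l_2)\bigr\}.
\]

\subsection{Population growth}

The multipliers, when they exist, are the functions that satisfy, for all $f$,
\begin{equation}
\label{eq:duals}
\begin{gathered}
\langle l_r,T_rf\rangle_{\rho_2}=\langle q_r,f\rangle_{\rho_2},\qquad
\langle l_{1,\md}^\star,T_1f\rangle_{\rho_1}=\langle q_1^\star,f\rangle_{\rho_1},\\
\langle l_{1,\cp}^\star,f\rangle_{\rho_1}=\langle l_2^\star,Gf\rangle_{\rho_2},
\qquad\text{where } l_2^\star=l_{r_C^\star}.
\end{gathered}
\end{equation}
These are HLBK's adjoint equations. The last is their coupled equation for
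$\beta=0$, after substituting $f=T_1h$. We call a reward $r$ \emph{realized} if
$q_r\in\cQ_2$, $l_r\in\cL_2$ and $l_r\ge0$ $\rho_2$-almost everywhere.

\begin{lemma}[Growth at the true multipliers]
\label{lem:growth}
For all $q_1,q_2$, and for every $r$ with $l_r\ge0$,
\begin{align}
F_1^1(q_1,l_{1,\md}^\star)
 &=\tfrac12\|q_1^\star\|_{\rho_1}^2+\tfrac12\|q_1-q_1^\star\|_{\rho_1}^2,
 \label{eq:g1}\\
F_2(r;q_2,l_r)
 &\ge\tfrac12\|q_r\|_{\rho_2}^2+\tfrac12\|q_2-q_r\|_{\rho_2}^2,
 \label{eq:g2}\\
F_1^0(q_1,l_{1,\cp}^\star)+F_2(r[q_1];q_2,l_2^\star)
 &=F_2(r_C^\star;q_2,l_2^\star).
 \label{eq:g3}
\end{align}
If $r\ge0$, then $l_r\ge0$ holds automatically.
\end{lemma}

Identity~\eqref{eq:g3} removes $q_1$ from the coupled problem. The coupled bound
will therefore require no estimate of the source error.

\section{Structural Orthogonality by Exact Elimination}
\label{sec:orth}

Let $\eta=(q_1,l_1)$ and $\theta=(q_2,l_2)$, and let $\top$ denote the adjoint.
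The gradients of the population coupled Lagrangian in $\eta$ and in $\theta$ are
\[
S_N=\begin{pmatrix}\beta q_1-T_1^\top l_1+(I-\Pi_\mu)^\top l_2\\ b_1(q_1)\end{pmatrix},
\qquad
S_T=\begin{pmatrix}q_2-(I-\gamma_2P_2^{\pi_{q_2}})^\top l_2\\ b_2(q_1,q_2)\end{pmatrix}.
\]
Both are affine in $\eta$, with the constant derivatives
\[
H=D_\eta S_N=\begin{pmatrix}\beta I&-T_1^\top\\-T_1&0\end{pmatrix},
\qquad
J=D_\eta S_T=\begin{pmatrix}0&0\\ I-\Pi_\mu&0\end{pmatrix}.
\]

\begin{theorem}[Orthogonality; HLBK, Theorem 4.1 and Corollary 4.2]
\label{thm:orth}
Suppose $\|P_1^\mu\|\le1$. Then $T_1$ and $H$ are invertible, and for each
$\theta$ the equation $S_N(\theta,\eta)=0$ has a unique root $\eta(\theta)$. The
Schur-complement map $\Psi_\cp=S_T-JH^{-1}S_N$ satisfies
\[
\Psi_\cp(\theta,\eta)=S_T(\theta,\eta(\theta))\qquad\text{for all }\theta,\eta .
\]
In particular $D_\eta\Psi_\cp=0$ everywhere. The residual component of $\Psi_\cp$
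is $b_2(q_1,q_2)+Gb_1(q_1)=b_2(q_1^\star,q_2)$.
\end{theorem}

Linearized elimination and exact elimination are thus the same operation here.
The later proofs do not depend on this theorem.

\section{First-Order Error Propagation from One Identity}
\label{sec:local}

Let $\wh b_1,\wh b_2$ be the residuals formed with linear empirical operators
$\wh P_1^\mu,\wh P_2$. Put $\wh T_1=I-\gamma_1\wh P_1^\mu$,
$\wh G=(I-\Pi_\mu)\wh T_1^{-1}$, and
\[
\xi_1=\gamma_1(\wh P_1^\mu-P_1^\mu)q_1^\star,\qquad
\xi_2=\gamma_2(\wh P_2-P_2)\Omega(q_2^\star).
\]
The empirical-process increment is
$\Gamma(q_2)=\gamma_2(\wh P_2-P_2)\{\Omega(q_2)-\Omega(q_2^\star)\}$. Define
\begin{equation}
\label{eq:remp}
R_{\rm emp}^\md=\Gamma-\wh b_2,\qquad
R_{\rm emp}^\cp=\Gamma-(\wh b_2+\wh G\wh b_1),
\end{equation}
each evaluated at the corresponding estimator. The subtracted terms are the
errors in solving the empirical target equation and its profiled version.

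\begin{theorem}[First-order error propagation; HLBK, Theorem 5.2]
\label{thm:local}
Whenever $\wh T_1$ is invertible,
\begin{align*}
T_2(\wh q_2^\md-q_2^\star)
 &=\wh G\xi_1-\wh G\wh b_1(\wh q_1^\md)+\xi_2+{\rm Rem}_\md,\\
T_2(\wh q_2^\cp-q_2^\star)
 &=\wh G\xi_1+\xi_2+{\rm Rem}_\cp,
\end{align*}
where in both cases ${\rm Rem}=R_{\rm emp}+\gamma_2P_2R(\wh q_2)$. Let
$\nu=n_1^{-1/2}+n_2^{-1/2}\to0$. If $R_{\rm emp}=o_p(\nu)$ and
$\wh q_2-q_2^\star=O_p(\nu)$, then ${\rm Rem}=o_p(\nu)$.
\end{theorem}

The orders refer to the sup norm, or to any norm in which $P_2$ is bounded and
$R$ is quadratic, as HLBK assume. They split the remainder in the same way, so
\eqref{eq:remp} gives closed forms for exactly the terms they call $R_{\rm emp}$.
That these terms are negligible is a hypothesis, both here and in their
Assumption~G.1 and Lemma~G.4. The closed forms show what it asks: the modular
estimator must nearly solve $\wh b_2=0$, and the coupled estimator must nearly
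solve $\wh b_2+\wh G\wh b_1=0$. The next section needs no hypothesis of this kind.

\section{Global Finite-Sample Guarantees}
\label{sec:global}

We collect what we need from HLBK's Assumptions~6.1 and H.1--H.3.

\begin{assumption}[Realizability, boundedness and coverage]
\label{ass:main}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item The classes are finite, $q_k^\star\in\cQ_k$, and $l_2^\star\in\cL_2$. The
functions in $\cQ_k$ and $\cL_2$ are bounded by $B_{Qk}$ and $B_{L2}$. Also
$|u_b^\star|\le B_U$, $0\le g\le B_G$, $r_C^\star\ge0$ and $|C|\le2B_{Q1}$.
\item For the coupled estimator, $\beta=0$, and $\cL_1$ contains
$l_{1,\cp}^\star$ and is bounded by $B_{L12}$.
\item For the modular estimator, $\cL_1$ contains $l_{1,\md}^\star$ and is
bounded by $B_{L1}^\md$. Moreover $\chi=\|\rho_2/\rho_1\|_\infty<\infty$,
$\|\mu/\pi_{b1}\|_\infty\le1/\epsilon_{b1}$, and almost surely
$d_r\le\kappa_{2,\rm path}\,\rho_2$ for $r\in\{r_C^\star,\wh r\}$.
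\end{enumerate}
\end{assumption}

The bound on $C$ makes explicit HLBK's convention of absorbing the shift into
$B_{Q1}$. It serves only to justify their envelope $B_{{\rm Res},2}$ below. They
take particular values of the dual radii, built from coverage coefficients; our
proof allows any values. They impose the last condition in (c) along the whole
segment from $q_2^\star$ to $q_{\wh r}$, and we keep only its endpoints.

Let $N_1=|\cQ_1||\cL_1|$, $N_2^\md=|\cQ_2||\cL_2|$, $N_2^\cp=|\cQ_1|N_2^\md$, and
\begin{align*}
B_{{\rm Res},1}&=B_U+B_G+(1+\gamma_1)B_{Q1},&
B_{{\rm Res},2}&=4B_{Q1}+B_G+(1+\gamma_2)B_{Q2},\\
M_1&=\tfrac12B_{Q1}^2+B_{L1}^\md B_{{\rm Res},1},&
M_2&=\tfrac12B_{Q2}^2+B_{L2}B_{{\rm Res},2},\\
M_1^\md&=\frac{4\kappa_{2,\rm path}\,\chi}{\epsilon_{b1}(1-\gamma_2)^2}M_1,&
M_1^\cp&=B_{L12}B_{{\rm Res},1}.
\end{align*}
Fix $\delta\in(0,1)$ and write $\omega_k(N)=\sqrt{2\ln(2N/\delta)/n_k}$.

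\begin{theorem}[Finite-sample bounds; compare HLBK, Theorem 6.2]
\label{thm:global}
Under Assumption~\ref{ass:main}, each of the following bounds holds with
probability at least $1-\delta$.
\begin{enumerate}[label=(\roman*)]
\item For the coupled estimator,
\[
\|\wh q_2^\cp-q_2^\star\|_{\rho_2}^2
\le4M_1^\cp\omega_1(N_1)+4M_2\,\omega_2(N_2^\cp).
\]
\item For the modular estimator, if $\wh r$ is almost surely realized,
\[
\|\wh q_2^\md-q_2^\star\|_{\rho_2}^2
\le8M_1^\md\omega_1(N_1)+8M_2\,\omega_2(N_2^\md).
\]
\item For the modular estimator in general,
\[
\|\wh q_2^\md-q_2^\star\|_{\rho_2}^2
\le16B_{L2}\sqrt{\chi M_1\omega_1(N_1)/\epsilon_{b1}}+4M_2\,\omega_2(N_2^\md).
\]
\end{enumerate}
\end{theorem}

Part (i) is HLBK's coupled bound. Part (ii) is their modular bound with
$\ln(2N/\delta)$ in place of $\ln(4N/\delta)$. Its hypothesis does not appear in
their statement, but the proof of their Lemma~H.8 uses all of it. That proof
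takes $q_{\wh r}$ as a competitor in the minimization, takes $l_{\wh r}$ as a
competitor in the maximization, and applies a growth inequality that was
established for nonnegative multipliers.

\subsection{The plug-in condition cannot be dropped}

\begin{proposition}[Separation of the two estimators]
\label{prop:example}
There is a transfer problem with two states and two actions, and for each
$n_1=n_2=n$ there are classes of size at most three, with the following
properties. HLBK's Assumptions~6.1 and H.1--H.3 hold for both estimators, with
constants independent of $n$. For all large $n$,
\[
\mathbb P\bigl(\|\wh q_2^\md-q_2^\star\|_{\rho_2}^2=n^{-1/4}\bigr)\ge0.06 .
\]
With the same classes, $\mathbb P(\wh q_2^\cp=q_2^\star)\to1$.
\end{proposition}

At $\delta=0.05$ the printed modular bound is $O(n^{-1/2})$, so it fails in this
example, and the order $n^{-1/4}$ in part (iii) cannot be improved. The example
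supports HLBK's preference for coupling: under their stated assumptions, the two
estimators have different worst-case rates.

\section{Related Work}

\paragraph{Reward transfer.}
The problem, the estimators, the multipliers and the theorems reproved here are
due to \citet{hao}, who build on \citet{vdl}. We know of no other proof of these
theorems. HLBK already observe that $q_1$ cancels from the profiled population
residual, which is the content of \eqref{eq:elim}. They reach this fact through
their Schur-complement calculation. We start from it and use it for the
finite-sample bound as well.

\paragraph{Regularized Lagrangians.}
Bounding an $L_2$ error by strong convexity at a realizable multiplier is the
method of \citet{zhan}, developed for value functions by \citet{huang} and for
instrumental variables by \citet{bennett}. The closest case is the known-reward
soft control problem of \citet{uehara}. Inequality~\eqref{eq:g2} and
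Lemma~\ref{lem:compare} are compact forms of this method, and we claim no novelty
for them. Identity~\eqref{eq:g3} lets it apply directly to coupled transfer.

\paragraph{Error propagation and orthogonality.}
Trapping a value error between the resolvents of two greedy policies, and then
applying Jensen's inequality, is a standard device of approximate dynamic
programming \citep{munos,munossz}. Step~3 in Appendix~\ref{app:modular} is a soft
version that treats positive and negative parts separately. Orthogonality
obtained by profiling out a nuisance is classical \citep{murphy,dml}.

\section{Conclusion}

The comparison between modular and coupled transfer follows from an affine source
equation and a convex target residual. At its true multipliers, the coupled
objective corrects the reward error exactly, so it suffices to realize the true
solution and those multipliers. The modular second stage is aimed at the plug-in
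solution. It attains the same rate when the plug-in reward is realized, and it
can be slower otherwise.

\appendix

\section{Proofs for Sections~\ref{sec:setup} and~\ref{sec:estimators}}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
We have $Gb_1(q_1)=-(I-\Pi_\mu)(q_1-q_1^\star)$, which is \eqref{eq:elim}.
Subtracting $r+\gamma_2P_2\Omega(q_r)-q_r=0$ from the left side of
\eqref{eq:tangent} gives its right side. For $h=q-q_r$, the function
$t\mapsto\Omega(q_r+th)(s)$ has derivative $(\pi_{q_r}h)(s)$ at $0$. Its second
derivative is $\tau_2^{-1}$ times the variance of $h(s,\cdot)$ under
$\pi_{q_r+th}(\cdot\mid s)$, and so lies in $[0,\|h\|_\infty^2/\tau_2]$. Taylor's
theorem gives both bounds on $R_r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
By \eqref{eq:tangent}, $R_r\ge0$, $l_r\ge0$ and \eqref{eq:duals},
\begin{align*}
F_2(r;q_2,l_r)
&\ge\tfrac12\|q_2\|_{\rho_2}^2-\langle l_r,T_r(q_2-q_r)\rangle_{\rho_2}\\
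&=\tfrac12\|q_2\|_{\rho_2}^2-\langle q_r,q_2-q_r\rangle_{\rho_2}
=\tfrac12\|q_r\|_{\rho_2}^2+\tfrac12\|q_2-q_r\|_{\rho_2}^2 .
\end{align*}
The same calculation with $b_1(q_1)=-T_1(q_1-q_1^\star)$ has equality throughout
and gives \eqref{eq:g1}. Since
$F_1^0(q_1,l_{1,\cp}^\star)=\langle l_2^\star,Gb_1(q_1)\rangle_{\rho_2}$,
identity~\eqref{eq:g3} follows from \eqref{eq:elim}.

If $r\ge0$, then $\Omega(q_r)\ge\inf q_r$ gives $\inf q_r\ge\gamma_2\inf q_r$, so
$q_r\ge0$. Hence
$\langle l_r,f\rangle_{\rho_2}=\langle q_r,T_r^{-1}f\rangle_{\rho_2}\ge0$ for
every $f\ge0$, and $l_r\ge0$ almost everywhere.
\end{proof}

\section{Proofs for Sections~\ref{sec:orth} and~\ref{sec:local}}

\begin{proof}[Proof of Theorem~\ref{thm:orth}]
The Neumann series inverts $T_1$, and hence $T_1^\top$. After its block rows are
exchanged, $H$ is block triangular with diagonal $-T_1,-T_1^\top$, so it is
invertible. Because $S_N$ is affine in $\eta$, its unique root is
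$\eta(\theta)=\eta-H^{-1}S_N(\theta,\eta)$, for any $\eta$. Because $S_T$ is
affine in $\eta$, substituting this root gives
$S_T(\theta,\eta(\theta))=\Psi_\cp(\theta,\eta)$. The first coordinate of
$\eta(\theta)$ solves $b_1=0$ and so equals $q_1^\star$. The residual component is
therefore $b_2(q_1^\star,q_2)$, which equals $b_2+Gb_1$ by \eqref{eq:elim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Take any pair $(q_1,q_2)$ and let $\Delta_k=q_k-q_k^\star$. The definitions and
\eqref{eq:tangent} give
\[
\wh b_1=\xi_1-\wh T_1\Delta_1,\qquad
\wh b_2=(I-\Pi_\mu)\Delta_1-T_2\Delta_2+\gamma_2P_2R(q_2)+\xi_2+\Gamma(q_2).
\]
Add $\wh G$ times the first equation to the second. The terms in $\Delta_1$
cancel, leaving
\[
T_2\Delta_2=\wh G\xi_1+\xi_2-(\wh b_2+\wh G\wh b_1)+\Gamma(q_2)+\gamma_2P_2R(q_2).
\]
At the two estimators, this identity and \eqref{eq:remp} are the two expansions.
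The last claim holds because $P_2R(\wh q_2)=O_p(\nu^2)$.
\end{proof}

\section{Proofs for Section~\ref{sec:global}}

\subsection{One comparison lemma}

We use the inequality of \citet{hoeffding}: the average of $n$ i.i.d.\ variables
with values in $[-B,B]$ falls below its mean by more than $Bt$ with probability
at most $e^{-nt^2/2}$, for every $t>0$.

\begin{lemma}[Minimax comparison]
\label{lem:compare}
Let $K\subseteq\{1,2\}$ and $\wh F(x,y)=\sum_{k\in K}\wh\E_kz_k(x,y)$, where $x,y$
range over finite sets and each $z_k(x,y)$ is a fixed function of one transition,
bounded by $c_k$. Let $F=\E\wh F$. Fix $x^\circ,y^\circ$ in these sets, and
suppose there are at most $m_k$ distinct functions
$z_k(x,y^\circ)-z_k(x^\circ,y)$. With probability at least $1-|K|\delta/2$, every
minimizer $\wh x$ of $\max_y\wh F(x,y)$ satisfies
\[
F(\wh x,y^\circ)-\max_yF(x^\circ,y)\le2\sum_{k\in K}c_k\,\omega_k(m_k).
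\]
\end{lemma}

\begin{proof}
For each of the $m_k$ differences, its mean exceeds its sample average by more
than $2c_k\omega_k(m_k)$ with probability at most $\delta/(2m_k)$. Exclude all
these events. If $y$ maximizes $\wh F(x^\circ,\cdot)$, then
$\wh F(\wh x,y^\circ)\le\max_{y'}\wh F(\wh x,y')\le\wh F(x^\circ,y)$. Hence
$F(\wh x,y^\circ)-F(x^\circ,y)\le2\sum_kc_k\omega_k(m_k)$.
\end{proof}

The sample residuals in $\wh F_1^\beta$ and $\wh F_2$ are bounded by
$B_{{\rm Res},1}$ and $B_{{\rm Res},2}$, since $|\Omega(q)|\le\|q\|_\infty$ and
$|r[q_1]|\le4B_{Q1}+B_G$. We may therefore take $c_2=M_2$, with $c_1=M_1^\cp$ for
the coupled estimator and $c_1=M_1$ for the modular one. Population residuals
vanish at the solutions, so for every $l$,
\begin{equation}
\label{eq:flat}
F_1^\beta(q_1^\star,l)=\tfrac\beta2\|q_1^\star\|_{\rho_1}^2,\qquad
F_2(r;q_r,l)=\tfrac12\|q_r\|_{\rho_2}^2 .
\end{equation}
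Finally, $r_C^\star$ is realized, by Assumption~\ref{ass:main}(a) and
Lemma~\ref{lem:growth}.

\subsection{Coupled estimator}

\begin{proof}[Proof of Theorem~\ref{thm:global}(i)]
Apply Lemma~\ref{lem:compare} to the coupled objective with
$x^\circ=(q_1^\star,q_2^\star)$ and $y^\circ=(l_{1,\cp}^\star,l_2^\star)$. The
source differences are indexed by $(q_1,l_1)$ and the target differences by
$(q_1,q_2,l_2)$, so we may take $m_1=N_1$ and $m_2=N_2^\cp$. By \eqref{eq:g3},
\eqref{eq:g2} and \eqref{eq:flat}, the left side in the lemma is at least
$\frac12\|\wh q_2^\cp-q_2^\star\|_{\rho_2}^2$.
\end{proof}

\subsection{Modular estimator}
\label{app:modular}

\begin{proof}[Proof of Theorem~\ref{thm:global}(ii) and (iii)]
Write $\omega_1=\omega_1(N_1)$ and $\omega_2=\omega_2(N_2^\md)$.

\emph{Step 1: source stage.} Let $h=\wh q_1^\md-q_1^\star$.
Lemma~\ref{lem:compare} at $(q_1^\star,l_{1,\md}^\star)$, with \eqref{eq:g1} and
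\eqref{eq:flat}, gives $\|h\|_{\rho_1}^2\le4M_1\omega_1$ with probability at least
$1-\delta/2$. Now $\wh r-r_C^\star=h-\mu h$ and
$(h-\mu h)^2\le2h^2+2\mu(h^2)$. Also $\mu\le\pi_{b1}/\epsilon_{b1}$, which forces
$\epsilon_{b1}\le1$. Therefore
\begin{equation}
\label{eq:reward}
\|\wh r-r_C^\star\|_{\rho_2}^2
\le\chi\Bigl(2+\frac2{\epsilon_{b1}}\Bigr)\|h\|_{\rho_1}^2
\le\frac{16\chi M_1\omega_1}{\epsilon_{b1}} .
\end{equation}

\emph{Step 2: target stage.} Condition on $\mathcal D_1$, fix a realized reward
$r$, and apply Lemma~\ref{lem:compare} to $\wh F_2(\wh r;\cdot,\cdot)$ at
$(q_r,l_r)$. Replacing $\wh r$ by $r$ changes each value of $F_2$ by at most
$B_{L2}\|\wh r-r\|_{\rho_2}$. By \eqref{eq:g2} and \eqref{eq:flat}, with
conditional probability at least $1-\delta/2$,
\begin{equation}
\label{eq:stage2}
\|\wh q_2^\md-q_r\|_{\rho_2}^2\le4M_2\omega_2+4B_{L2}\|\wh r-r\|_{\rho_2}.
\end{equation}
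Taking $r=r_C^\star$ and using \eqref{eq:reward} proves (iii).

\emph{Step 3: from reward to value.} Let $\{r,r'\}=\{\wh r,r_C^\star\}$. At
$q=q_{r'}$, identity~\eqref{eq:tangent} gives $T_r(q_r-q_{r'})\le r-r'$. Hence
$(q_r-q_{r'})_+\le T_r^{-1}(r-r')_+$. Jensen's inequality for the Markov operator
$(1-\gamma_2)T_r^{-1}$ yields
\[
(1-\gamma_2)^2\|(q_r-q_{r'})_+\|_{\rho_2}^2
\le\E_{d_r}\bigl[(r-r')_+^2\bigr]
\le\kappa_{2,\rm path}\|(r-r')_+\|_{\rho_2}^2 .
\]
Exchange $r$ and $r'$, add the two bounds, and use \eqref{eq:reward}:
\[
\|q_{\wh r}-q_2^\star\|_{\rho_2}^2
\le\frac{\kappa_{2,\rm path}}{(1-\gamma_2)^2}\|\wh r-r_C^\star\|_{\rho_2}^2
\le4M_1^\md\omega_1 .
\]
Under the hypothesis of (ii), we may take $r=\wh r$ in \eqref{eq:stage2}, which
gives $\|\wh q_2^\md-q_{\wh r}\|_{\rho_2}^2\le4M_2\omega_2$. The inequality
$\|f+f'\|^2\le2\|f\|^2+2\|f'\|^2$ now proves (ii).
\end{proof}

\subsection{The two-state example}

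\begin{proof}[Proof of Proposition~\ref{prop:example}]
\emph{Construction.} Let $\mathcal S=\mathcal A=\{-1,1\}$. Let the kernels, the
sampling distributions, the reference policies and $\mu$ all be uniform, so that
$s,a,s'$ are independent random signs. Take $\gamma_1=\gamma_2=\frac12$,
$\tau_2=1$, $C=0$, and let both the reward and $g$ equal $1-s\ge0$. Actions affect
neither rewards nor transitions. Both soft-optimal policies are therefore
uniform, and $u_b^\star=0$. With $\E$ denoting the uniform mean,
$T_1=T_2=I-\frac12\E$ is self-adjoint and has inverse $I+\E$. It follows that
\[
q_1^\star=s-2,\qquad q_2^\star=2-s,\qquad
l_{1,\md}^\star=s-4,\qquad l_2^\star=4-s,\qquad l_{1,\cp}^\star=0,
\]
the last because $Gf$ has mean zero given $s$. Put $t=n^{-1/4}$ and
\begin{align*}
\cQ_1&=\{q_1^\star,\ q_1^\star+ta\},&\cL_1&=\{0,\ s-4,\ s-4+a\},\\
\cQ_2&=\{q_2^\star,\ q_2^\star+\sqrt t\},&\cL_2&=\{l_2^\star,\ l_2^\star+1+a\}.
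\end{align*}
Take $B_{Q1}=B_{Q2}=4$, $B_U=0$ and $B_G=2$. Every policy has occupancy at most
$2\rho_2$, so $\kappa_{2,\rm path}=2$ is valid along any path. All other coverage
coefficients equal $1$. HLBK's radii are then
$B_{L1}^\md=B_{L2}=8$ and $B_{L12}=32$, and the classes respect them. Thus their
assumptions hold, as does Assumption~\ref{ass:main}.

\emph{Source stage.} At $q=q_1^\star+ua$ the sample residual is $s'/2-ua$, so
\[
2\sqrt n\,\bigl\{\wh F_1^1(q,l)-\tfrac12\wh\E_1[(q_1^\star)^2]\bigr\}
=\sqrt n\,u^2+2\sqrt n\,u\,\wh\E_1[a(q_1^\star-l)]+\sqrt n\,\wh\E_1[l\,s'] .
\]
Let $X=\sqrt n\,\wh\E_1[as']$ and $W=\sqrt n\,\wh\E_1[(s-4)s']$. For $u=0$, the
maximum over $\cL_1$ is $\max(0,W,W+X)$. For $u=t$, the middle term is $o_p(1)$
for the first two elements of $\cL_1$, and $-2n^{1/4}+o_p(1)$ for the third. The
maximum is then $1+\max(0,W)+o_p(1)$. So on $\{W>0,\ X>1.1\}$, outside an event
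of vanishing probability, the unique minimizer is $u=t$, and $\wh r=1-s+ta$.

By the central limit theorem, $(X,W)$ converges to a pair of independent centered
normal variables with variances $1$ and $17$. Hence
$\mathbb P(W>0,\ X>1.1)\to\frac12\{1-\Phi(1.1)\}>0.067$, where $\Phi$ is the
standard normal distribution function.

\emph{Target stage.} Suppose $\wh r=1-s+ta$. At $q_2^\star+u$ the population
residual is $ta-u/2$. For $u\in\{0,\sqrt t\}$ and $v\in\{0,1\}$,
\[
F_2\bigl(\wh r;\,q_2^\star+u,\ l_2^\star+v(1+a)\bigr)
=\tfrac52+\tfrac12u^2+v\bigl(t-\tfrac12u\bigr).
\]
Once $t\le\frac14$, the maximum over $v$ is $\frac52+t$ at $u=0$ and
$\frac52+\frac t2$ at $u=\sqrt t$. The four empirical values differ from their
means by $O_p(n^{-1/2})=o_p(t)$. With conditional probability tending to one, the
second stage therefore selects $u=\sqrt t$, whose squared error is $t=n^{-1/4}$.
This proves the modular claim.

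\emph{Coupled estimator.} Its squared error is either $0$ or $n^{-1/4}$. For large
$n$, Theorem~\ref{thm:global}(i) with $\delta=1/n$ excludes the second value with
probability at least $1-1/n$.
\end{proof}

\section{Limitations and Future Work}

We treat the expert policy as known and, in Section~\ref{sec:global}, the classes
as finite, as HLBK do in the theorems considered here. We have not reexamined
their conversion of value error into regret or their extension to a learned
expert policy. The classes in Proposition~\ref{prop:example} depend on $n$. This
is legitimate for testing a finite-sample bound, but it says nothing about
asymptotics with fixed classes. It would be useful to find conditions on the dual
class, weaker than realizing the plug-in reward, that restore the faster modular
rate.

\end{document}
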